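# The Exact Optimal Loss of Sparse Regression with a Fixed Design and Its Attainment by the Relaxed Adaptive Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract:** The relaxed adaptive lasso was proposed to estimate a sparse regression vector accurately among many noise variables, and its theory consists of convergence rates. This article determines the smallest loss that any estimator can achieve, with the exact constant and for each individual design matrix, and proves that an iterated relaxed adaptive lasso achieves it. The coefficients follow a spike-and-slab law with any symmetric unimodal slab. The design is a deterministic matrix satisfying a sparse Riesz condition and a bound on its norm. Its columns may have correlations of constant size, and the sample size may be of order $q\log(p/q)$, where $q$ is the sparsity. The optimal loss is given by a system of $p$ equations for the detection thresholds of the predictors. For nearly tight frames the system reduces to one universal scalar equation. For Gaussian predictors with an unknown well-conditioned covariance, a fully data-driven estimator is optimal, at every nondegenerate signal-to-noise ratio, once $n\ge(2+\eta)q\log(p/q)$.

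**Keywords:** variable selection; relaxed lasso; adaptive lasso; Bayes optimality; fixed design; universality

## 1. Introduction

When a regression has many more candidate predictors than relevant ones, accuracy is lost both in finding the relevant predictors and in estimating their coefficients. Many procedures now share the same convergence rate. A rate does not tell us how much better another procedure could have done with the same design matrix and the same signal strength.

Tibshirani [1] introduced the lasso, which uses one penalty for both selection and shrinkage. Zou [2] weighted this penalty by a pilot estimate $\tilde\beta$, obtaining the adaptive lasso
$$\hat\beta^{Alasso}\in\arg\min_b\ \tfrac12\|Y-Xb\|^2+\lambda\sum_j|\tilde\beta_j|^{-\gamma}|b_j|.$$
Meinshausen [3] instead refitted the selected variables with a reduced penalty $\phi\lambda$, which gives the relaxed lasso. Zhang, Zhao, Lu and Xu [4] combined the two devices. They stated the rate $O_P(n^{-1})$ for a fixed number of signals and left the case $p\gg n$ for further research. Hastie et al. [5] found by simulation that relaxation is competitive across signal-to-noise ratios (SNRs).

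Exact constants have been studied from two directions. Su and Candès [6] and Guo et al. [7] obtained the sharp minimax risk for independent Gaussian predictors when $q\log(p/q)/n\to0$, and Ghosh et al. [8] refined it according to the SNR. Ndaoud [9] proved sharp results under a minimum signal condition for designs whose restricted isometry constant vanishes. For fixed incoherent designs and random supports, Candès and Plan [10] proved bounds that hold up to constant and logarithmic factors.

The second direction concerns the Bayes error. Reeves and Pfister [11] computed it for independent Gaussian entries in the proportional regime. For the same designs with $q/p\to0$, Reeves et al. [12] treated binary signals, Luneau et al. [13] treated finitely supported slabs, and Takeuchi [14] analyzed message passing. Beyond independent entries, formulas are known for rotationally invariant designs at high temperature [15] and for designs satisfying a mean-field condition [16]. Dudeja et al. [17] proved universality over nearly deterministic designs for convex regularized least squares. To our knowledge, no formula has been available for a given deterministic design with $n$ of order $q\log(p/q)$.

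This article provides one. Each predictor has a detection threshold $t_j$. Coefficients below their thresholds cannot be located by any method, and together they act as additional, correlated noise. This noise in turn determines the thresholds. We prove that the resulting system of equations gives the exact optimal loss, and that the relaxed adaptive lasso attains it when it is iterated on suitably whitened data.

Several ingredients have precedents. Iterated reweighting is due to Candès et al. [18] and Zhang [19]. Whitening against a dense component of the signal appears in the lava estimator [20]. Treating undetected coefficients as noise is the principle of successive decoding [21], and our lower bound adapts the successive-cancellation decomposition of a log-determinant capacity [22].

Section 2 defines the estimator and states the main results. Section 3 applies them to particular designs and removes the need to know the prior for Gaussian predictors. Section 4 concludes. The proofs are in Appendices A–I.

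## 2. Iterated Relaxed Adaptive Lasso and Asymptotic Results

### 2.1. Definition

Consider the model
$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),$$
where $X$ is a deterministic $n\times p$ matrix with columns $x_j$ and $\sigma>0$ is fixed. The coefficients $\beta_j$ are independent of each other and of $\varepsilon$. Each is zero with probability $1-\pi$ and otherwise has the law of a random variable $B$, called the slab. Put
$$q=p\pi,\qquad L=\log(p/q),\qquad S=\{j:\beta_j\ne0\}.$$
The quantities $p$, $\pi$, $X$ and the law of $B$ may depend on $n$.

The loss is
$$\mathcal L(b)=\|b-\beta\|_\Sigma^2=(b-\beta)^T\Sigma(b-\beta),$$
where $\Sigma$ is any correlation matrix with eigenvalues bounded away from $0$ and $\infty$. This is the excess prediction error at a new observation with covariance $\Sigma$. The choice $\Sigma=I$ gives the estimation error.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $u_F$ for the vector $u$ with its entries outside $F$ set to zero.

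**Definition 1.** *For $u\ge0$ let $v(u)=\pi E[B^2\,1\{|B|\le u\}]$. For $t\in[0,\infty)^p$ let*
$$C(t)=\sigma^2I_n+\sum_{i=1}^p v(t_i)\,x_ix_i^T,\qquad R(t)=\sum_{j=1}^p\Big\{v(t_j)+\frac{\sigma^2\pi}{n}P(|B|>t_j)\Big\}.$$
*The detection thresholds of the design are the smallest solution $t$ of*
$$t_j^2\;x_j^TC(t)^{-1}x_j=2L,\qquad j=1,\dots,p. \tag{1}$$
*For this solution, write $C_*=C(t)$ and $R_n=R(t)$.*

The first term of $R_n$ is the energy of the undetectable coefficients. The second is the variance of estimating the others. The corresponding ideal estimator, defined for any thresholds $t'$, is
$$\bar\beta_j(t')=(\beta_j+\zeta_j)\,1\{|\beta_j|>t_j'\},\qquad \zeta=X^T\varepsilon/n.$$
It cannot be computed from the data and serves only as a benchmark.

### 2.2. Algorithm

The inputs are a positive definite working covariance $C$, penalties $\lambda_1,\dots,\lambda_T$ and an exponent $\gamma\ge1$. Put $d_j=(x_j^TC^{-1}x_j)^{1/2}$ and $\hat\beta^0=0$. For $k=1,\dots,T$, proceed as follows.

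**Step (1).** Set $\hat\omega_j=(1+n|\hat\beta_j^{k-1}|)^{-\gamma}$.

**Step (2).** Let $\hat S_k$ be the support of any minimizer of
$$\tfrac12(Y-Xb)^TC^{-1}(Y-Xb)+\lambda_k\sum_j\hat\omega_jd_j|b_j|. \tag{2}$$

**Step (3).** Let $\hat\beta^k$ be an ordinary least squares fit of $Y$ on the columns in $\hat S_k$.

Up to a common factor, the weights are the stabilized adaptive weights of Zou and Zhang [23]. Step (3) is full relaxation, $\phi=0$. When $C$ is a multiple of the identity, the first stage is the relaxed lasso on standardized columns. Each later stage is then the relaxed adaptive lasso with the previous stage as its pilot.

### 2.3. Asymptotic Results

**Assumption 1.** *We have $q/p\to0$ and $q/\log^2p\to\infty$. The slab has a symmetric density that is nonincreasing on $(0,\infty)$, and $\liminf E\min(nB^2,1)>0$.*

Gaussian, Laplace, uniform and Cauchy slabs are covered, as are their mixtures. No moment or minimum signal condition is imposed. The last requirement excludes only signals whose entries are almost all negligible against the standard error $\sigma/\sqrt n$.

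**Assumption 2.** *Uniformly in $j$, $\|x_j\|^2/n\to1$. For some constant $\kappa$, the eigenvalues of $X_F^TX_F/n$ lie in $[\kappa^{-1},\kappa]$ whenever $|F|\le2q$. Moreover,*
$$\delta_X:=2\pi L\|X\|^2/n\le2 .$$

The eigenvalue bound is the sparse Riesz condition [24], with an arbitrary constant. The number $\delta_X$ measures how strongly the predictors interfere with each other. For a tight frame, meaning $XX^T=pI$, it equals $2qL/n$. Its counterpart after whitening is
$$\delta_*=\pi\,\big\|C_*^{-1/2}X\,\mathrm{diag}(t)\big\|^2 .$$

**Assumption 3.** *Either $\limsup\delta_*<1$, or $\limsup\delta_*<2$ and $\sqrt{n/L}\,B$ is bounded in probability.*

**Lemma 1.** *Under Assumptions 1 and 2, the system (1) has a smallest solution for large $n$, and*
$$\sigma^2I\preceq C_*\preceq\frac{(1+o(1))\sigma^2}{1-\delta_X/3}I,\qquad \delta_*\le\frac{(1+o(1))\delta_X}{1-\delta_X/3}.$$
*For $0\le s\le s'$,*
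$$0\preceq C(s't)-C(st)\preceq\tfrac12\delta_*(s'^2-s^2)\,C_*. \tag{3}$$
*If $\limsup\delta_*<2$, the solution is unique, and every $t'$ that solves (1) up to uniform factors $1+o(1)$ satisfies $\max_j|t_j'/t_j-1|\to0$.*

In particular, $\limsup\delta_X<3/4$ implies Assumption 3 for every slab.

**Lemma 2.** *Under Assumptions 1 and 2, let $t'$ be deterministic with $t'_j\asymp t_j$ uniformly in $j$. Then $\mathcal L(\bar\beta(t'))=R(t')+o_P(R_n)$.*

The next two lemmas let the randomness of $\beta$ do the work usually done by a random design. Let $C$ be any deterministic covariance matrix with eigenvalues bounded away from $0$ and $\infty$. With $d_j$ as above, put
$$\Gamma_{ij}=\frac{x_i^TC^{-1}x_j}{d_id_j},\qquad H=\Gamma-I. \tag{4}$$

**Lemma 3.** *Suppose Assumptions 1 and 2 hold and $\lambda\asymp\sqrt L$. Let $h_1,\dots,h_p$ be independent and symmetric, with $|h_i|\le\lambda$ and $P(h_i\ne0)\le\pi$. Let $\xi$ be a centered Gaussian vector independent of $h$, and put $g=\xi+Hh$. Suppose $\max_j\mathrm{Var}(g_j)\le\nu$ for a constant $\nu>0$. Then the following hold uniformly in $j$.*

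*(a) We have $Eg_j^4=O(1)$, and $g_j=g_j'+g_j''$ with independent symmetric summands satisfying*
$$Eg_j'^2=O(\pi L),\qquad Ee^{ug_j''}\le e^{\nu u^2/2+o(L)}\quad\text{for }u=O(\sqrt L).$$

*(b) If $\liminf\lambda^2/(2\nu L)>1$, then $E(|g_j|-(1-\alpha_0)\lambda)_+^2=o(\pi)$ for some constant $\alpha_0>0$.*

**Lemma 4.** *Under Assumptions 1 and 2, let $u$ be any random vector supported on $S$ with $\|u\|_4^4=O_P(q)$. For every deterministic $k=o(q)$,*
$$\max_{|F|\le k}\|(Hu)_{S\cup F}\|^2=o_P(q).$$

The main step in the lower bound is that no statistic correlates with the coefficients below the thresholds, even if the other coefficients are revealed.

**Lemma 5.** *Under Assumptions 1–3, let $A=\{j:|\beta_j|>t_j\}$. If $w$ is a function of $(Y,\beta_A)$ with $\|w\|\le1$, then $\langle w,\beta_{A^c}\rangle=o_P(\sqrt{R_n})$.*

**Theorem 1.** *Under Assumptions 1–3, every sequence of estimators $\tilde\beta$, including those that use the law of $\beta$, satisfies*
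$$\mathcal L(\tilde\beta)=(1+o_P(1))\Big\{R_n+\|\tilde\beta-\bar\beta(t)\|_\Sigma^2\Big\}.$$
*In particular, $P\{\mathcal L(\tilde\beta)\le(1-\eta)R_n\}\to0$ for every $\eta>0$.*

Theorem 1 is stronger than a bound on the Bayes risk, since it excludes an improvement on any event of nonvanishing probability. It also shows that all optimal estimators agree to first order.

**Theorem 2.** *Under Assumptions 1–3 there is a constant $M_0$ with the following property. Fix $M>M_0$ and $r\in(\limsup\delta_*/2,\,1)$. Run the algorithm with deterministic inputs satisfying*
$$\|C-C_*\|\to0,\qquad \lambda_k=(1+o(1))\,s_k\sqrt{2L},\qquad s_k^2=1+Mr^{k-1}.$$
*Then, for every fixed $T$,*
$$\mathcal L(\hat\beta^T)\le\big\{(1+Mr^{T-1})^{3/2}+o_P(1)\big\}R_n .$$
*Consequently $\mathcal L(\hat\beta^{T})/R_n\to1$ in probability if $T\to\infty$ sufficiently slowly. If $\delta_X\to0$, one may take $M_0=0$ and $C=\sigma^2I$.*

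Thus $R_n$ is the exact optimal loss, and $O(\log(1/\eta))$ convex programs come within a factor $1+\eta$ of it.

When $\delta_X\to0$, taking $T=1$ and letting $M\to0$ slowly shows that the ordinary relaxed lasso is optimal at every SNR allowed by Assumption 1. This is a theoretical counterpart of the findings in [5]. Otherwise, the shrinkage of the first stage acts as extra noise, as described in [25], and the adaptive stages remove that noise at a geometric rate.

The result also holds in expectation when $B=\sqrt{L/n}\,B_0$ for a fixed $B_0$ of finite variance. In that case $\|\beta\|^2/R_n$ is uniformly integrable, and it is bounded with probability tending to one. Replace $\hat\beta^T$ by zero whenever its norm exceeds a large multiple of $\sqrt{R_n}$. The two theorems then show that the Bayes risk is $(1+o(1))R_n$.

## 3. Application to Particular Designs

### 3.1. Balanced Designs

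Put $\delta=2qL/n$. Call the design *balanced* if
$$\delta\,\|XX^T/p-I\|\to0.$$
Tight frames are balanced. So is every design with $\delta_X\to0$, which includes all well-conditioned designs with $p\le n$.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, the design is balanced and $\limsup\delta<2$. Let $\tau$ be the unique positive solution of*
$$\tau^2=\sigma^2+qE\big[B^2\,1\{|B|\le\tau\sqrt{2L/n}\}\big].$$
*Then $\|C_*-\tau^2I\|\to0$, $\delta_*=\delta+o(1)$ and $R_n=(1+o(1))R_n^0$, where*
$$R_n^0=\tau^2-\sigma^2+\frac{\sigma^2q}{n}P\big(|B|>\tau\sqrt{2L/n}\big).$$

Under Assumption 3, all balanced designs therefore have the same optimal loss, and it is attained without whitening. For independent Gaussian entries, the term $\tau^2-\sigma^2$ has the form found in [13] for discrete slabs.

### 3.2. Correlated Gaussian Predictors

Let $Q=\lceil\log p\rceil$ and reserve $\lceil n/Q\rceil$ observations for validation. On the other observations, run the algorithm with $C=I$ and
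$$\lambda_k=\ell\,\{1+M(1-1/M)^{k-1}\}^{1/2},$$
for all $M,T\in\{1,\dots,Q\}$ and $\ell\in\{i/Q:1\le i\le Q^2\}$. Let $\hat\beta^{val}$ be the fit with the smallest validation error. This polynomial-time estimator uses no knowledge of $q$, $\sigma$, $\Sigma$ or the slab.

**Theorem 4.** *Let the rows of $X$ be independent $N(0,\Sigma)$ vectors, independent of $(\beta,\varepsilon)$. Suppose Assumption 1 holds, and Assumption 3 holds with $\delta$ in place of $\delta_*$. Then $\mathcal L(\hat\beta^{val})/R_n^0\to1$ in probability, and every estimator has loss at least $(1-o_P(1))R_n^0$.*

Since $R_n^0$ does not involve $\Sigma$, correlation among the predictors costs nothing to first order. This applies to the covariance $\Sigma_{ij}=0.5^{|i-j|}$ used in the simulations of [4].

### 3.3. Two Examples

*Correlated observations.* Let $X=DZ$, where $Z$ has independent standard Gaussian entries. Let $D$ be symmetric, with eigenvalues $a_i$ bounded away from $0$ and $\infty$ and with $\sum a_i^2=n$. Suppose $\limsup\delta\max a_i^2<3/4$.

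The estimates of Appendix I, applied to $Z$, give Assumptions 2 and 3. They also give $C(u\mathbf 1)=\sigma^2I+pv(u)D^2+o_P(1)$ for $u\asymp\sqrt{L/n}$. The quadratic forms in (1) concentrate uniformly because $\log p=o(n)$. By Lemma 1, all thresholds are asymptotic to a root $u$ of
$$u^2\sum_{i=1}^n\frac{a_i^2}{\sigma^2+pv(u)a_i^2}=2L .$$
Correlation among observations therefore does enter the optimal loss, through the whole spectrum of $D$.

*The oracle rate.* Let $B$ be uniform on $[-u,u]$ with $u\ge2\max_jt_j$. Then
$$R_n=\frac{\pi}{3u}\sum_jt_j^3+\frac{\sigma^2\pi}{n}\sum_j\Big(1-\frac{t_j}{u}\Big)\asymp\frac qn\Big(1+\frac{L^{3/2}}{u\sqrt n}\Big).$$
In this range, the rate $n^{-1}$ per signal sought in [3,4] is achievable exactly when $u\gtrsim L^{3/2}/\sqrt n$.

## 4. Conclusions

The optimal loss of sparse regression with a fixed design is determined by the system (1), and the iterated relaxed adaptive lasso attains it. For balanced designs the answer is universal, and for Gaussian predictors it is attained with no prior knowledge.

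The results concern random supports and symmetric unimodal slabs. For unbalanced designs the whitening matrix depends on the prior, and we have not shown how to estimate it. We make no claim when Assumption 3 fails, where (1) may have several solutions.

## Appendix A. Proof of Lemma 1

In all proofs we rescale so that $\sigma=1$. This changes only immaterial constants in the weights and in the validation grid.

Let $f_B$ be the density of $|B|$. Since it is nonincreasing, $uf_B(u)\le1$. Hence, for $0\le u\le u'$ and $s\ge1$,
$$v(u')-v(u)\le\tfrac{\pi}{2}(u'^2-u^2),\qquad v(u)\le\tfrac{\pi}{3}u^2,\qquad v(su)\le s^3v(u). \tag{A1}$$
The second bound is Chebyshev's integral inequality, and the third follows by a change of variables.

The map $t\mapsto\big((2L/x_j^TC(t)^{-1}x_j)^{1/2}\big)_j$ is continuous and coordinatewise nondecreasing. If $\max t_j^2\le2Lm/n$, then $\|C(t)\|\le1+m\delta_X/3$. The image of $t$ therefore obeys the same bound with $m$ replaced by $(1+o(1))(1+m\delta_X/3)$. So the iterates starting at $0$ are bounded and increase to the smallest solution, which satisfies the stated bound on $C_*$. The bound on $\delta_*$ follows from $\delta_*\le\pi\|X\|^2\max t_j^2$.

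By definition, $\pi\sum t_i^2x_ix_i^T\preceq\delta_*C_*$. Together with (A1), this gives (3).

Let $t'$ be an approximate solution and $s=\max t_j'/t_j$. If $s\ge1$, then $C(t')\preceq C(st)$ and (3) give
$$s^2\le(1+o(1))\{1+\delta_*(s^2-1)/2\},$$
so $s\le1+o(1)$. The minimum ratio is treated in the same way. For an exact solution the $o(1)$ terms are absent, which proves uniqueness. □

We record some consequences for later use. Put $N=nR_n/L$. By Lemma 1 and Assumption 1, for large $n$,
$$L\le nt_j^2\le7L,\qquad q\lesssim NL\lesssim qL,\qquad N\to\infty,\qquad n\gtrsim qL. \tag{A2}$$
The last bound uses $\|X\|^2\ge(1+o(1))p$. If $t'_j\asymp t_j$ uniformly, then (A1) gives, for $0<\alpha\le1/2$,
$$E\,\#\big\{j:\big||\beta_j|/t_j'-1\big|\le\alpha\big\}=O(\alpha N). \tag{A3}$$
Finally, $|S|\le3q/2$ with probability tending to one, and we work on this event when needed.

## Appendix B. Proof of Lemma 2

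Let $A=\{j:|\beta_j|>t'_j\}$ and $G=X^TX/n$. The error of the ideal estimator is $\zeta_A-\beta_{A^c}$.

The entries of $\beta_{A^c}$ are independent, symmetric and $O(\sqrt{L/n})$, and the rows of $\Sigma$ have bounded norm. Hence $\|\beta_{A^c}\|_\Sigma^2$ has mean $\sum v(t_j')=O(R_n)$ and variance $O(R_nL/n)=o(R_n^2)$.

Given $\beta$, the vector $\zeta_A$ is Gaussian with covariance $G_{AA}/n\preceq\kappa I/n$. The cross term is therefore $O_P(\sqrt{R_n/n})=o_P(R_n)$, and
$$\|\zeta_A\|^2_\Sigma=\mathrm{tr}(\Sigma_{AA}G_{AA})/n+O_P(\sqrt q/n).$$
The diagonal terms of the trace sum to $E|A|+o_P(q)$. Since $\|G\|_F^2\le\|G\|\,\mathrm{tr}\,G=O(p/(\pi L))$, the other terms have expected absolute sum at most $\pi^2\|\Sigma\|_F\|G\|_F=o(q)$. □

## Appendix C. Proof of Lemma 3

By Assumption 2, there is a constant $K>1$ such that
$$K^{-1}I\preceq\Gamma_{FF}\preceq KI\quad(|F|\le2q),\qquad \sum_i\Gamma_{ij}^2\le\|\Gamma\|\le\frac K{\pi L}. \tag{A4}$$
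In particular $|H_{ij}|\le\rho:=1-1/K$.

Call $H_{ji}$ *strong* if $|H_{ji}|>K/\sqrt q$. Any $\lceil q\rceil$ entries of a row of $H$ have squares summing to at most $K^2$. Thus a row has fewer than $\lceil q\rceil$ strong entries, and their squares sum to at most $K^2$. Let $g_j'$ be the sum of $H_{ji}h_i$ over the strong entries, and let $g_j''=g_j-g_j'$.

(a) We have $Eg_j'^2\le K^2\pi\lambda^2$. For the remaining entries, $|uH_{ji}h_i|=O(L/\sqrt q)=o(1)$, so
$$\log Ee^{uH_{ji}h_i}\le E\cosh(uH_{ji}h_i)-1\le(1+o(1))u^2H_{ji}^2Eh_i^2/2 .$$
Summing over $i$ gives the exponential bound. Also,
$$Eg_j^4\le3\nu^2+\sum_iH_{ji}^4Eh_i^4\le3\nu^2+K^2\pi\lambda^4+K^2\lambda^2\nu/q=O(1).$$

(b) Choose $\alpha>0$ with $\rho+4\alpha\le1$ and $\liminf(1-3\alpha)^2\lambda^2/(2\nu L)>1$. Then
$$(|g_j|-(1-2\alpha)\lambda)_+\le(|g_j''|-(1-3\alpha)\lambda)_++1\{|g_j'|>\alpha\lambda\}(|g_j''|-\alpha\lambda)_++(|g_j'|-(\rho+\alpha)\lambda)_+.$$
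By (a), $E(|g_j''|-x)_+^2\le e^{-x^2/(2\nu)+o(L)}$ for $x\asymp\sqrt L$. So the first term on the right has second moment $o(\pi)$. The same holds for the second term, by independence and because $P(|g_j'|>\alpha\lambda)=O(\pi)$.

For the third term, the inequality $\cosh x-1\le x^2e^{|x|}$ and the fact that $\rho<1$ give
$$E\cosh(Lg_j'/\lambda)-1\le\exp(\pi K^2L^2e^{\rho L})-1\le2\pi K^2L^2e^{\rho L}.$$
For large $L$ and all $x$, we have $(|x|-\rho-\alpha)_+^2\le e^{-(\rho+\alpha)L}(\cosh Lx-1)$. The third term thus has second moment $O(\pi L^3e^{-\alpha L})=o(\pi)$. Take $\alpha_0=2\alpha$. □

## Appendix D. Proof of Lemma 4

We may assume that $k$ is an integer with $k\ge q/\sqrt L$. Let $\mathcal V$ be the set of $k$-sparse vectors in the unit ball. Let $\chi$ be the indicator vector of $S$ with independent random signs attached. The symmetrization and contraction inequalities give
$$E\sup_{w\in\mathcal V}\|(Hw)_S\|_1\le\pi\sup_{w\in\mathcal V}\|Hw\|_1+2E\sup_{w\in\mathcal V}\langle w,H\chi\rangle .$$
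Since $\|\Gamma w\|^2\le K\|\Gamma\|$ on $\mathcal V$, the first term is $O(\sqrt{q/L})$.

For the second term, apply Lemma 3(b) with $h=\sqrt{L/K}\,\chi$, $\xi=0$, $\nu=1$ and $\lambda=2\sqrt L$. This yields
$$\sum_jE\big(|(H\chi)_j|-2\sqrt K\big)_+^2=o(q).$$
The second term is therefore $O(\sqrt k)+o(\sqrt q)=o(\sqrt q)$.

Next we use the cut-norm decay theorem of Rudelson and Vershynin [26]. In terms of the equivalent $\ell_\infty\to\ell_1$ norm, it states the following. If $H$ is symmetric with zero diagonal, and $S$ contains each index independently with probability $\pi$, then
$$E\|H_{SS}\|_{\infty\to1}\le K_0\Big(\pi^2\|H\|_{\infty\to1}+\pi^{3/2}\sum_j\|H_{\cdot j}\|\Big)$$
for an absolute constant $K_0$. By (A4), the right side is $O(q/\sqrt L)$.

A unit vector $w$ supported on $S\cup F$ is the sum of two members of $\mathcal V$ and a vector on $S$ with entries at most $k^{-1/2}$ in absolute value. Therefore $\|(Hw)_S\|_1=o_P(\sqrt q)$, uniformly in $w$ and $F$. Also $\|(Hw)_S\|\le K$ with probability tending to one. Hölder's inequality now gives
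$$|w^THu|\le\|u\|_4\,\|(Hw)_S\|_1^{1/2}\,\|(Hw)_S\|^{1/2}=o_P(\sqrt q).\qquad\square$$

## Appendix E. Proof of Lemma 5

Fix $r\in(\limsup\delta_*/2,1)$ and $0<\alpha<\min\{(1-r)/2,\,1/4\}$. Split $\beta_{A^c}$ into three parts, according to whether $|\beta_j|/t_j$ lies in $(0,\alpha]$, $(\alpha,1-\alpha]$ or $(1-\alpha,1]$. By (A1), the third part has expected squared norm at most $3\alpha R_n$. Since $\alpha$ can be arbitrarily small, it suffices to treat the first two parts.

Let $b$ be one of these parts. Put $\mathcal F=\sigma(Y,\beta-b)$, and let $b'$ be a conditionally independent copy of $b$ given $\mathcal F$. It is enough to prove
$$\langle b,b'\rangle=o_P(R_n). \tag{A5}$$
Indeed, let $\bar b=b\,1\{\|b\|^2\le mR_n\}$ for a fixed $m$. As $w$ is $\mathcal F$-measurable, (A5) and bounded convergence give
$$E\langle w,\bar b\rangle^2\le E\big\|E[\bar b\bar b^T|\mathcal F]\big\|_F\le\big(E\langle\bar b,\bar b'\rangle^2\big)^{1/2}=o(R_n),$$
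while $P(\bar b\ne b)\le1/m$.

**The first part.** By Jensen's inequality,
$$E|b_jb_j'|\le E\big(E[\,|b_j|\mid\mathcal F,\beta_{-j}]\big)^2 .$$
Let $\mu$ be the law of $\beta_j$ restricted to $[-\alpha t_j,\alpha t_j]$. Let $\Lambda_u$ be the likelihood ratio of $N(ux_j,I)$ to $N(0,I)$, and let $E_0$ denote expectation under $N(0,I)$. Since $\mu$ has mass $1-\pi$ at zero, the right side equals
$$E_0\frac{(\int|u|\Lambda_u\,d\mu)^2}{\int\Lambda_u\,d\mu}\le2\iint|uu'|e^{uu'\|x_j\|^2}\,d\mu(u)\,d\mu(u')\le2\pi v(t_j)e^{8\alpha^2L}.$$
Summing over $j$ proves (A5).

**The second part.** Let $J$ and $J'$ be the supports of $b$ and $b'$. Then $E|J|=O(N)$, with a constant depending on $\alpha$. Put $c_0=(1-r)\alpha/2$ and define $c_1>0$ by $1-2c_1=1/(1+c_0)$.

Let $W_0$ be an independent random set that contains each index independently with probability $\pi_0=e^{-c_1L}$. Put
$$W=J\cup W_0,\qquad Z=(\beta-b,W),\qquad Y'=Xb+\varepsilon .$$
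We will show that the data carry almost no information about $W$. Writing $\mathcal I$ for mutual information, the claim is
$$\mathcal I(Z;Y')=o(NL). \tag{A6}$$

*Step 1: decomposition by magnitude.* Fix an integer $m$ and equally spaced points $\alpha=a_0<\dots<a_m=1-\alpha$. Let $b^k$ be the part of $b$ with $|\beta_j|/t_j\in(a_{k-1},a_k]$, and let $J_k$ be its support. Set
$$Y_k=\varepsilon+X(b^1+\dots+b^k),\qquad V_k=\mathrm{Cov}(Y_k)=I+C(a_kt)-C(\alpha t),$$
and $Z_k=(Z,b^{k+1},\dots,b^m)$.

Given $b$, the variables $Z$ and $Y'$ are independent. The Gaussian maximum entropy bound and the chain rule therefore give
$$\mathcal I(Z;Y')=\mathcal I(b;Y')-\mathcal I(b;Y'|Z)\le\tfrac12\log\det V_m-\sum_{k=1}^m\mathcal I(b^k;Y_k|Z_k). \tag{A7}$$

*Step 2: each level lies below its own threshold.* By (3),
$$V_k\succeq\{1-r(1-a_k^2)-\alpha^2\}C_*\succeq(a_k^2+c_0)C_*.$$
Use the notation (4) with $C=V_k$, and put $h_j=d_j(b^1+\dots+b^k)_j$. By (1),
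$$h_j^2/2\le(1-2c_1)L .$$
The score $z_j=x_j^TV_k^{-1}Y_k/d_j$ has variance one. It equals $h_j+g_j$, where $g_j$ is independent of $\beta_j$ and satisfies Lemma 3(a) with $\nu=1$.

*Step 3: the information in one level.* Fix $\eta>0$. Define $\psi(0,z)=0$ and
$$\psi(u,z)=\min(uz-u^2/2,\;u^2/2)-\eta L\qquad(u\ne0).$$
Put $\Psi(\tilde b)=\sum_j\psi(d_j\tilde b_j,z_j)$. The Donsker–Varadhan inequality gives
$$\mathcal I(b^k;Y_k|Z_k)\ge E\Psi(b^k)-E\log E_{\tilde b}\,e^{\Psi(\tilde b)},$$
where $\tilde b$ is drawn from the law of $b^k$ given $Z_k$. Since $E|g_j|\le1$, the first term satisfies
$$E\Psi(b^k)\ge\tfrac12\mathrm{tr}\{V_k^{-1}(V_k-V_{k-1})\}-(\sqrt{2L}+\eta L)E|J_k| .$$

For the second term, let $\mu_j$ be the unconditional law of $d_jb_j^k$ restricted to nonzero values. Given $Z_k$, the coordinates of $\tilde b$ are independent and vanish outside $W$. Away from zero, the conditional law of $d_j\tilde b_j$ is at most $2\mu_j/\pi_0$. Hence
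$$E\log E_{\tilde b}\,e^{\Psi(\tilde b)}\le2\sum_j\int\pi_0^{-1}E\big[1\{j\in W\}e^{\psi(u,z_j)}\big]\,d\mu_j(u).$$
We split the expectation in the integrand into two cases.

- The event that $j\in J$ or $|g_j'|>1$ has probability $O(\pi L)$, and $\psi\le(1-2c_1)L$ by Step 2. This event contributes $O(Le^{-c_1L})$ to the integrand.
- Outside this event, $z_j=g_j$, and $j\in W$ means $j\in W_0$. The contribution is at most $Ee^{ug_j''+|u|-u^2/2-\eta L}\le e^{-\eta L+o(L)}$.

The integrand is thus uniformly $o(1)$. For large $n$ we obtain
$$\mathcal I(b^k;Y_k|Z_k)\ge\tfrac12\mathrm{tr}\{V_k^{-1}(V_k-V_{k-1})\}-2\eta L\,E|J_k|. \tag{A8}$$

*Step 4: summation.* By (3), $V_k\preceq(1+O(1/m))V_{k-1}$. Concavity of the log-determinant gives
$$\log\det V_m\le\sum_k\mathrm{tr}\{V_{k-1}^{-1}(V_k-V_{k-1})\}\le(1+O(1/m))\sum_k\mathrm{tr}\{V_k^{-1}(V_k-V_{k-1})\}.$$
The last sum is at most $\mathrm{tr}(V_m-I)=O(NL)$. By (A7) and (A8), $\mathcal I(Z;Y')\le O(1/m+\eta)NL$. The left side does not depend on $m$ or $\eta$, so (A6) follows.

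*Step 5: from information to overlap.* The copy $b'$ is generated from $(Y',\beta-b)$. By data processing, $\mathcal I(W;b'\mid\beta-b)=o(NL)$. For fixed $m,\eta>0$, consider the event
$$\mathcal E=\{|J'|\le mN,\ |J'\cap W|\ge\eta N\}.$$
Given $\beta-b$, the indices belong to $W$ independently, each with probability at most $3\pi_0$. If $W$ and $b'$ were conditionally independent given $\beta-b$, the event $\mathcal E$ would have probability at most $2^{mN}(3\pi_0)^{\eta N}$. Data processing for the indicator of $\mathcal E$ therefore gives
$$P(\mathcal E)\le\frac{o(NL)+\log2}{\eta c_1NL-O(N)}\to0.$$
Since $|J'|=O_P(N)$ and $J\subseteq W$, it follows that $|J\cap J'|=o_P(N)$. Together with (A2), this proves (A5). □

## Appendix F. Proof of Theorem 1

Let $A=\{j:|\beta_j|>t_j\}$. We first show that the noise on $A$ cannot be predicted either.

A nonincreasing density is a mixture of uniform densities. We may therefore generate each nonzero $|\beta_j|$ as a uniform variable on $(0,U_j)$, with independent latent endpoints $U_j$. Let $A'=\{j\in A:U_j>2t_j\}$. By (A1), $|A\setminus A'|=O_P(N)$.

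Put $\zeta^*=(X_{A'}^TX_{A'})^{-1}X_{A'}^T\varepsilon$, padded with zeros. Given $\beta$ and the endpoints, the mean of $\|\zeta^*-\zeta_A\|^2$ is
$$O\big(|A\setminus A'|+\|G_{SS}-I\|_F^2\big)/n.$$
Moreover, $E\|G_{SS}-I\|_F^2\le o(q)+\pi^2\|G\|_F^2=o(q)$. Thus $\beta^*:=\beta_A+\zeta^*$ satisfies
$$\|\beta^*-\bar\beta(t)\|^2=o_P(R_n). \tag{A9}$$

Let $w$ be a function of $(Y,\beta^*)$ with $\|w\|\le1$. Condition on $A'$, the endpoints, the signs, the coefficients outside $A'$, and the component of $\varepsilon$ orthogonal to the columns in $A'$. Under this conditioning:

- $\beta_{A'}$ is uniform on a box $\Omega$ whose sides have length at least $\sqrt{L/n}$;
- $\zeta^*$ is an independent Gaussian vector, with a density $\varphi$ and covariance at most $\kappa I/n$;
- $w$ is a function of $u=\beta_{A'}+\zeta^*$.

Put $a=\sqrt n\,L^{-1/4}$ and let $\mathrm{dist}_1$ denote $\ell_1$ distance. The joint density of $(u,\zeta^*)$ is
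$$\frac{\varphi(z)\,1\{u-z\in\Omega\}}{|\Omega|}\le\varphi(z)e^{a\|z\|_1}\cdot\frac{e^{-a\,\mathrm{dist}_1(u,\Omega)}}{|\Omega|}.$$
The last factor has integral at most $(1+2L^{-1/4})^{|A'|}=e^{o(q)}$. So, for fixed $m,\eta>0$, the conditional probability satisfies
$$P\big(|\langle w,\zeta^*\rangle|>\eta\sqrt{q/n},\ \|\zeta^*\|_1\le mq/\sqrt n\big)\le e^{o(q)}\cdot2e^{-\eta^2q/(2\kappa)}\to0 .$$
Since $\|\zeta^*\|_1=O_P(q/\sqrt n)$, we conclude that
$$\langle w,\zeta^*\rangle=o_P(\sqrt{R_n}). \tag{A10}$$

Now put $e=\tilde\beta-\beta^*$ and expand the loss:
$$\mathcal L(\tilde\beta)=\|e\|_\Sigma^2+\mathcal L(\beta^*)+2\langle\Sigma e,\zeta^*\rangle-2\langle\Sigma(\tilde\beta-\beta_A),\beta_{A^c}\rangle+2\langle\Sigma\zeta^*,\beta_{A^c}\rangle .$$
By (A10), the third term is $o_P(\sqrt{R_n})\|e\|$. By Lemma 5, the fourth is $o_P(\sqrt{R_n})(\|e\|+\|\zeta^*\|)$, where $\|\zeta^*\|=O_P(\sqrt{R_n})$. The fifth is conditionally Gaussian and is $O_P(\sqrt{R_n/n})$. Lemma 2 and (A9) complete the proof. □

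## Appendix G. Proof of Theorem 2

Use the notation (4), and put $\theta_j=d_j\beta_j$ and $\xi_j=x_j^TC^{-1}\varepsilon/d_j$. By (1), $\lambda_k/d_j=(1+o(1))s_kt_j$ uniformly in $j$.

Consider stage $k$. Write $\lambda=\lambda_k$ and $\hat S=\hat S_k$, and set $\lambda_0=\infty$. Define
$$A=\{j:|\theta_j|>\lambda\},\qquad \omega_j=1\{|\theta_j|\le\lambda_{k-1}\},\qquad h_j=\omega_j\,\mathrm{sgn}(\theta_j)\min(|\theta_j|,\lambda),$$
and $g=\xi+Hh$. The induction hypothesis is
$$\|\hat\omega-\omega\|^2=o_P(N). \tag{A11}$$
It holds trivially for $k=1$.

*Step 1: the penalty exceeds the effective noise.* Let $V=I+\sum_iE(h_i/d_i)^2x_ix_i^T$. If $V\preceq\nu C$, then $\mathrm{Var}(g_j)\le\nu$. We check that this holds with a constant $\nu<s_k^2$.

For $k\ge2$, (3) gives
$$V\preceq\{1+\delta_*(s_{k-1}^2-1)/2+o(1)\}C,$$
which suffices because $s_k^2=1+r(s_{k-1}^2-1)$.

For $k=1$, we have $V\preceq\{1+\delta_*s_1^2+o(1)\}C$. Under the first alternative of Assumption 3, this suffices with $M_0=\limsup\delta_*/(1-\delta_*)$. Under the second alternative, $E\min(B^2,s_1^2t_i^2)\le s_1^2t_i^2/4$ when $M$ is large. Then $V\preceq\{1+s_1^2/2+o(1)\}C$, which again suffices for large $M$.

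Hence Lemma 3(b) applies to $g$.

*Step 2: an approximate solution.* Rescale the $j$th coordinate in (2) by $d_j$. The negative gradient of the quadratic term at $b$ is then $\xi+\Gamma(\theta-b)$. The vector $b^\circ=\theta-h+g_A$ is supported on $A$, and the negative gradient there is
$$z=h+g_{A^c}-f,\qquad f=Hg_A .$$
As $g_j$ is independent of $\beta_j$, Lemma 3(a) gives $\|g_S\|_4^4=O_P(q)$. Apply Lemma 4 with sets $F$ of size $\lceil q/L\rceil$. For every fixed $\alpha>0$, it gives
$$\|f_S\|^2+\sum_j(|f_j|-\alpha\lambda)_+^2=o_P(q).$$

Define two exceptional sets,
$$\mathcal B_\alpha=\{j:||\theta_j|-\lambda|\le2\alpha\lambda\},\qquad \mathcal E_\alpha=\{j\in S:|g_j|>\alpha\lambda\}.$$
By (A3), $E|\mathcal B_\alpha|=O(\alpha N)$. By the fourth moment bound, $\sum_{j\in\mathcal E_\alpha}(g_j^2+\lambda^2)=O_P(q/L)$, so $|\mathcal E_\alpha|=o_P(N)$.

Fix $\alpha\le\min(\alpha_0/2,1/4)$. We measure the violation of the optimality conditions at $b^\circ$ by
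$$\Delta_j=\begin{cases}\mathrm{dist}\big(z_j,\ \lambda\hat\omega_j\,\partial|b_j^\circ|\big),&j\in A,\\ (|z_j|+\alpha\lambda-\lambda\hat\omega_j)_+,&j\notin A.\end{cases}$$
Replacing $\hat\omega$ by $\omega$ and deleting $f_S$ changes $\|\Delta\|$ by $o_P(\sqrt{NL})$. After these replacements there are three cases.

- If $j\in A$, the violation vanishes unless $|g_j|\ge|\theta_j|-\lambda$, and it never exceeds $2\lambda$. Such indices lie in $\mathcal B_{\alpha'}\cup\mathcal E_{\alpha'}$ for every $\alpha'>0$, so there are $o_P(N)$ of them.
- If $j\in S\setminus A$, the violation is zero outside $\mathcal B_\alpha\cup\mathcal E_\alpha$. It is at most $2\alpha\lambda$ on $\mathcal B_\alpha\setminus\mathcal E_\alpha$ and at most $|g_j|+\lambda$ on $\mathcal E_\alpha$.
- If $j\notin S$, the violation is at most $(|g_j|-(1-2\alpha)\lambda)_++(|f_j|-\alpha\lambda)_+$. By Lemma 3(b) and the bound on $f$, the squares sum to $o_P(q)$.

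Therefore $\|\Delta\|\le2\alpha\lambda|\mathcal B_\alpha|^{1/2}+o_P(\sqrt{NL})$. Letting $\alpha=\alpha_n\to0$ sufficiently slowly, we obtain
$$\|\Delta\|=o_P(\alpha\lambda\sqrt N),\qquad|\mathcal B_\alpha\cup\mathcal E_\alpha|=o_P(N). \tag{A12}$$

*Step 3: the selected set.* Let $\hat b$ be a minimizer and put $e=\hat b-b^\circ$. Its optimality conditions read $(z-\Gamma e)_j\in\lambda\hat\omega_j\partial|\hat b_j|$. Multiply by $e_j$, sum over $j$, and use monotonicity of the subdifferential. This gives
$$\|e\|_\Gamma^2+\alpha\lambda\|e_{A^c}\|_1\le\|\Delta\|\,\|e\| .$$
In particular, $\|e_{A^c}\|_1=o_P(\sqrt q)\|e\|$.

Split $A^c$ into blocks of size $\lfloor q/2\rfloor$, in decreasing order of $|e_j|$. The norms of the blocks after the first sum to $O(q^{-1/2})\|e_{A^c}\|_1$. By (A4), $\|e\|_\Gamma\ge(K^{-1/2}-o_P(1))\|e\|$. It follows that
$$\|e\|+\|e\|_\Gamma=O_P(\|\Delta\|).$$

If $j\in\hat S\setminus A$, then $|(\Gamma e)_j|\ge\alpha\lambda-\Delta_j$. So every $F\subseteq\hat S\setminus A$ with $|F|\le q$ satisfies
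$$\alpha\lambda\sqrt{|F|}\le\|\Delta\|+\sqrt K\|e\|_\Gamma.$$
If $j\in A\setminus\hat S$, then $|e_j|\ge|\theta_j|-\lambda-|g_j|$, and this is at least $\alpha\lambda$ outside $\mathcal B_\alpha\cup\mathcal E_\alpha$. With (A12), these inequalities give
$$|\hat S\triangle A|=o_P(N),\qquad\|\beta_{A\setminus\hat S}\|^2=o_P(R_n). \tag{A13}$$

*Step 4: relaxation.* Keep $A$ fixed, but redefine $d_j,\Gamma,H,\theta,\xi$ using the identity in place of $C$. Put $h=\theta_{A^c}$, $g=\xi+Hh$ and $b^\circ=\theta_A+\xi_A$. The negative gradient at $b^\circ$ is now
$$z=h+g-\xi_A-H\xi_A.$$

On $A$ this equals $Hh-H\xi_A$. We have $E\|(Hh)_S\|^2\le\pi\|\Gamma\|E\|h\|^2=O(N)$, and Lemma 4 controls $H\xi_A$ on $S\cup\hat S$.

Off $A$, note that the variances of the $g_j$ are bounded. Lemma 3(b), applied with a large multiple $\Lambda$ of $\sqrt L$, gives $\sum_j(|g_j|-\Lambda)_+^2=o_P(q)$. Since $|h_j|=O(\sqrt L)$ and $|\hat S\setminus A|=o_P(N)$, we conclude that $\|z_{\hat S}\|^2=o_P(NL)$.

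The least squares fit on $\hat S$ differs from $b^\circ_{\hat S}$ by
$$\Gamma_{\hat S\hat S}^{-1}\big(z+\Gamma b^\circ_{A\setminus\hat S}\big)_{\hat S}.$$
By (A13) and the bound $\|\xi_S\|_4^4=O_P(q)$, we have $\|b^\circ_{A\setminus\hat S}\|^2=o_P(NL)$. Now (A4) gives
$$\|\hat\beta^k-\bar\beta(t')\|^2=o_P(R_n), \tag{A14}$$
where $t_j'=(1+o(1))s_kt_j$ are the thresholds defining $A$.

*Step 5: the next weights.* The ideal weights of the next stage are $1\{j\notin A\}$. The actual weights agree with them outside $A\cup\hat S$, and $|\hat S\setminus A|=o_P(N)$.

On $A$ we have $|\beta_j|\ge\sqrt{L/n}$. By (A14) and the fourth moment bound on $\xi_S$, all but $o_P(N)$ indices of $A$ satisfy $|\hat\beta^k_j|\ge n^{-1/2}$. Their new weights are at most $n^{-1/2}$, and $|A|/n=o_P(1)$. This proves (A11) for stage $k+1$.

Finally, (A14), Lemma 2 and (A1) give $\mathcal L(\hat\beta^T)\le(s_T^3+o_P(1))R_n$. A diagonal argument and Theorem 1 give the assertion for $T\to\infty$. If $\delta_X\to0$, Lemma 1 gives $\|C_*-I\|\to0$ and $\delta_*\to0$, so $M_0=0$. □

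## Appendix H. Proof of Theorem 3

Let $F(x)=1+pv(\sqrt{2Lx/n})$. By (A1), $F$ is nondecreasing and $(\delta/2)$-Lipschitz. It therefore has a unique fixed point $\tau^2$, which is bounded.

Let $x_-$ and $x_+$ be the minimum and maximum of $nt_j^2/(2L)$ over $j$. Since the design is balanced,
$$(F(x_-)-o(1))I\preceq C_*\preceq(F(x_+)+o(1))I .$$
By (1), $x_+\le F(x_+)+o(1)$ and $x_-\ge F(x_-)-o(1)$. The Lipschitz bound forces $x_\pm=\tau^2+o(1)$.

Thus $\|C_*-\tau^2I\|\to0$ and $\delta_*=\delta_X+o(1)=\delta+o(1)$. The formula for $R_n$ follows from (A1)–(A3). □

## Appendix I. Proof of Theorem 4

We first verify that the design conditions hold with probability tending to one. The column norms concentrate because $\log p=o(n)$.

For fixed $u\neq0$, the ratio $\|Xu\|^2/u^T\Sigma u$ has the $\chi_n^2$ law. Its lower tail at $xn$ for $x<1$, and its upper tail at $xn$ for $x>1$, are at most $(xe^{1-x})^{n/2}$. For any fixed mesh and large $n$, the $2q$-sparse unit vectors have a net, built support by support, of size $e^{2qL+O(q)}\le e^{3n}$. A union bound with $x$ large gives the upper Riesz bound. Taking $x$ small, and then the mesh small, gives the lower bound.

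A net of the sphere in $\mathbb R^n$ and Bernstein's inequality give $\|XX^T-pI\|=O_P(\sqrt{np}+n)$. Hence
$$\delta\|XX^T/p-I\|=O_P\big(\sqrt{\pi L\delta}+\pi L\big)=o_P(1).$$
So the design is balanced and $\delta_X=\delta+o_P(1)$. Theorems 1–3 hold for every admissible sequence of designs, and therefore apply conditionally on $X$. This proves the lower bound.

The same conclusions hold for the training sample. Its size is $(1-o(1))n$, so the Lipschitz bound on $F$ and (A1)–(A3) show that its benchmark is $(1+o(1))R_n^0$.

The inputs $(\tau^2I,\lambda_k)$ and $(I,\tau\lambda_k)$ give the same fit, and the grid contains a value $\ell=(1+o(1))\tau\sqrt{2L}$. Apply Theorem 2 with a large fixed $M$, with $r=1-1/M$, and with a large fixed $T$. For every $\eta>0$, some candidate then has loss at most $(1+\eta)R_n^0$ with probability tending to one.

Condition on $\beta$ and the training data, and let $n_v=\lceil n/Q\rceil$. Gaussian and chi-square tail bounds hold uniformly over the $Q^4$ candidates $b$. They show that the mean validation error of $b$, less the mean square of the validation noise, equals
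$$(1+o_P(1))\mathcal L(b)+O_P\Big(\sqrt{\mathcal L(b)\log Q/n_v}\Big).$$
By Assumption 1, $\log Q/n_v=o(q/n)=o(R_n^0)$. The selected candidate therefore has loss at most $(1+\eta+o_P(1))R_n^0$. Since $\eta$ is arbitrary, the proof is complete. □
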